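\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\ox}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\QE}{\mathrm{CSIM_{QE}}}

\title{Classical Surrogates for Quantum Neural Networks\\ with Hidden Lie-Algebraic Structure}
\author{Claude}
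\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamical Lie algebras are the main tool for certifying that a deep quantum neural network has no barren plateau. Known classical simulations of such networks need a small algebra with an explicit basis. The quantum recurrent embedding neural network (QRENN) avoids them, because its algebra can have exponentially many small simple ideals in a basis that is hard to compute. Whether it has a classical surrogate was left open. In this work, we show that hiding the ideals never prevents a surrogate. If the observable lies in the algebra and every simple ideal has polynomial dimension, a polynomial-time quantum experiment produces a classical model of the loss that is accurate for all parameters. No basis, spectral gap, overlap or design property is needed. If instead the circuit is an approximate $2$-design on its group, and the observable or the state lies in the algebra, we obtain an average-case surrogate with no assumption on dimensions. These are the hypotheses of the Lie-algebraic variance formula, so every polynomial-size network that this formula certifies is classically simulable after a quantum data-acquisition phase. In particular, QRENN with commuting data belongs to $\QE$, and so do its noncommuting extensions with polynomial-size blocks.
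\end{abstract}

\tableofcontents

\section{Introduction}

Quantum machine learning seeks models that can be trained efficiently and that make essential use of a quantum computer. For \textit{quantum neural networks} (QNNs), the first goal is threatened by \textit{barren plateaus} (BP), where the loss concentrates exponentially in the system size~\cite{McClean,Larocca}. The theory of \textit{dynamical Lie algebras} (DLA) describes this effect for deep circuits. It writes the variance as a sum over the simple ideals of the algebra, with small ideals able to contribute the most~\cite{Ragone,Fontana}.

Cerezo et al.~\cite{Cerezo} asked whether a proof of the first goal always defeats the second. They examined the standard BP-free models one at a time. In each case they found an operator subspace of polynomial dimension, with a classically known basis, that carries the loss. One round of measurements then gives a \textit{classical surrogate}, and training no longer needs the quantum device. They name an unknown subspace as one way in which this argument could fail.

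The available methods do not close that gap. Lie-algebraic simulation~\cite{Somma,Goh} and its recent developments~\cite{Barligea,Chang} work in an explicit basis of a small algebra or module. Fourier surrogates are efficient when few frequencies matter~\cite{Schreiber,WangDuTao}. In the other direction, planting a hard function in a circuit gives trainable models that resist simulation or dequantization~\cite{Cerezo,GilFuster}, but their trainability does not come from the variance formula.

The \textit{quantum recurrent embedding neural network} (QRENN) of Jing, Huang, Shi, Zhang and Wang~\cite{QRENN} is a natural candidate for escaping the argument. An $m$-qubit processor controls evolutions under commuting data Hamiltonians. The semisimple part of the DLA is $\mathfrak{su}(2^m)^{\oplus r}$, with one ideal for each joint eigenspace. Each ideal is small, but $r$ may be exponential, and locating the ideals means diagonalizing the data. Ref.~\cite{QRENN} leaves open whether the model resists classical simulation, with or without a quantum data-acquisition phase. Later work gives further gradient bounds for a related model~\cite{MQSP}, and small blocks also underlie trainable networks for fragmented systems~\cite{Mints}. This raises a general question. Can a QNN owe its trainability to its DLA and still have no surrogate, because the ideals are numerous and hidden?

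In this work, we prove that it cannot. Theorem~\ref{thm:small} gives a surrogate for all parameters, at a cost polynomial in the dimension of the \emph{largest simple ideal}. The number of ideals does not enter. Theorem~\ref{thm:design} gives an average-case surrogate under the hypotheses of the variance formula alone, which answers the question of~\cite{Cerezo} for that whole class. Both algorithms treat the gates as black boxes. Section~\ref{sec:qrenn} then settles the question for QRENN.

The main tool is a noncommutative substitute for phase estimation. From one copy of the input, it learns a classical model of the irreducible block that the copy occupies. Generalized phase estimation~\cite{Harrow} needs a known group and its Fourier transform, and here neither is available. Our method borrows linear recurrences from spectral learning~\cite{HKZ}, the passage from almost invariant densities to almost invariant vectors from operator algebras~\cite{PS,Connes}, online gradient descent~\cite{Zinkevich}, and covariance estimates from kernel regression~\cite{SmaleZhou}.

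\section{Preliminaries}

\paragraph{Circuits and access.}
An instance consists of an $n$-qubit state $\rho$, Hermitian generators $H_1,\dots,H_k$ and an observable $O$. The generators and $O$ have operator norm at most one. A \textit{circuit of size $T$} and its loss are
\begin{equation}
U=e^{-i\theta_TH_{\nu_T}}\cdots e^{-i\theta_1H_{\nu_1}},\quad |\theta_t|\le1,\qquad \ell(U)=\tr(U\rho U^\dagger O).
\end{equation}
Larger norms and angles are absorbed into $T$ by splitting gates. We write $g\cdot X=\Ad_gX=gXg^\dagger$ and $A\circ B=(AB+BA)/2$.

An algorithm may prepare $\rho$ and may apply $e^{itA}$ or $e^{it\sigma_z\ox A}$ for $A\in\{H_1,\dots,H_k,O\}$ and $|t|\le1$. Here $\sigma_z$ acts on one ancilla qubit, which can be rotated, measured and reset. The algorithm may finish with a copy by measuring $\{(I\pm O)/2\}$. Each operation has unit cost. All of them are efficient, up to negligible error, for efficiently preparable states and for operators given as normalized Pauli sums or block encodings.

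\paragraph{Dynamical Lie algebras and sectors.}
The DLA $\fg$ is the real Lie algebra generated by $iH_1,\dots,iH_k$. It is the direct sum of its center and of simple ideals, and $d_{\max}$ denotes the largest dimension of a simple ideal. Let $G$ be the closure of the group generated by $e^{\fg}$. We say that a Hermitian operator \textit{lies in the DLA} if it belongs to $i\fg+\RR I$.

Split the Hilbert space into orthogonal $G$-irreducible subspaces $\cH_\lambda$, called \textit{sectors}. On a sector the center acts by scalars. The sector is a tensor product with one factor for each simple ideal that acts nontrivially on it~\cite{Knapp}. There are at most $n$ such factors. Hence
\begin{equation}\label{eq:V}
V_\lambda:=(i\fg+\RR I)|_{\cH_\lambda}\qquad\text{satisfies}\qquad \dim V_\lambda\le 1+n\,d_{\max}.
\end{equation}
The sectors themselves may be exponentially large and exponentially many. They appear only in the analysis.

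\paragraph{Designs and barren plateaus.}
A distribution $\cP$ on circuits is a \textit{$\delta$-approximate $2$-design on $G$} if every operator $X$ on two copies of the system satisfies
\begin{equation}\label{eq:design}
\big\|\EE_{U\sim\cP}\,(U^\dagger\ox U^\dagger)\cdot X-\EE_{g\sim G}\,(g\ox g)\cdot X\big\|\le\delta\|X\|,
\end{equation}
where $g\sim G$ is Haar distributed. Diamond-norm error $\delta$ implies~\eqref{eq:design}, and so does spectral-norm error $2^{-n}\delta$ of the moment operator. If $\delta=0$ and $O$ or $\rho$ lies in the DLA, Theorem~1 of~\cite{Ragone} gives
\begin{equation}\label{eq:variance}
\operatorname{Var}_{\cP}[\ell]=\sum_j\frac{\|\rho_{\fg_j}\|_F^2\,\|O_{\fg_j}\|_F^2}{\dim\fg_j},
\end{equation}
where the subscripts denote projections onto the simple ideals $\fg_j$. A model is BP-free when this variance is at least $1/\poly(n)$.

\paragraph{Classical surrogates.}
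A \textit{surrogate} is a bit string from which a classical computer evaluates an approximation $\tilde\ell(U)$ in polynomial time. It is a \textit{uniform $\eps$-surrogate} if $|\tilde\ell(U)-\ell(U)|\le\eps$ for every circuit of size $T$. Following~\cite{Cerezo}, a family of instances is in $\QE$ (also written QESIM) if a polynomial-time quantum phase produces a surrogate. It is in CSIM if no quantum phase is needed. Each class has an average-case version and a uniform version.

\section{Learning a Hidden Sector from a Single Copy}\label{sec:protocol}

Suppose that $O$ lies in the DLA and that $\dim V_\lambda\le D$ for all $\lambda$. The loss is then an average over sectors of linear recurrences of dimension at most $D$. We would like to sample a sector and learn its recurrence. Fresh copies of $\rho$ may never fall in the same sector twice, so all the learning must be done on one copy. It must also preserve the expectation values that we want to predict.

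\subsection{Weak measurements of averaged observables}

Fix $\eps\in(0,1)$, and put $h=1/\lceil8T/\eps\rceil$ and $L=T/h$. Let $S$ be the alphabet of the $\kappa=2k+2$ letters $e^{\pm ihA}$ with $A\in\{H_1,\dots,H_k,O\}$. Rounding the angles to multiples of $h$ replaces $U^\dagger$ by a word $w$ of length at most $L$, and
\begin{equation}\label{eq:round}
\|U^\dagger\cdot X-w\cdot X\|\le\tfrac{\eps}{8}\|X\|\qquad\text{for all }X.
\end{equation}

A \textit{lazy step} is the identity with probability $1/2$ and a uniform letter otherwise. For an even integer $s$, let $\mu$ be the law of a product of $s$ independent lazy steps, and set $\Psi(X)=\EE_{g\sim\mu}\,g\cdot X$.

For Hermitian $Q$ with $\|Q\|\le1$, the \textit{weak measurement of strength} $\gamma\in(0,1]$ has Kraus operators
\begin{equation}
E_\pm=(\cos\gamma Q\pm\sin\gamma Q)/\sqrt2
\end{equation}
and reports $y=\pm1/(2\gamma)$. We apply it to observables of the form $\Psi(A\circ B)$. These almost commute with every short word, even when the walk is far from mixed. They need not commute with each other.

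\subsection{A classical recurrent model}

Draw $g_1,\dots,g_M\sim\mu$ independently. Define the \textit{reference observables} $A_j=g_j\cdot O$ and the map $\cA v=M^{-1/2}\sum_jv_jA_j$ on $\RR^M$. Note that $\|\cA v\|\le\|v\|$. A model is a point of the convex set
\begin{equation*}
\cX=\big\{x=(c,(C_u)_{u\in S}):\ c\in\RR^M,\ \|c\|^2\le D,\ C_u\in\RR^{M\times M},\ \|C_u\|\le1\big\}.
\end{equation*}
For $w=u_1\cdots u_l$, write $C_w=C_{u_1}\cdots C_{u_l}$. The model predicts $w\cdot O\approx\cA C_wc$. Its residuals are
\begin{equation}\label{eq:residuals}
R_0=O-\cA c,\qquad R_{u,j}=u\cdot(\cA e_j)-\cA C_ue_j,\qquad \cR(x)=R_0^2+\sum_{u,j}R_{u,j}^2.
\end{equation}
List the operators $O$, $A_j$ and $u\cdot A_j$ as $B_1,\dots,B_b$, where $b=1+M+\kappa M$. Expanding the squares gives
\begin{equation*}
\cR(x)=\sum_{i,j=1}^b\phi_{ij}(x)\,B_i\circ B_j,
\end{equation*}
with explicit quadratic polynomials $\phi_{ij}$ that do not depend on the instance.

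\paragraph{Protocol 1 (one run).} Given $N$, set $\gamma=N^{-1/6}$ and $\alpha=2\gamma b^{-3/2}N^{-1/2}$.
\begin{enumerate}
\item Draw the reference observables and a uniform $t_*\in\{1,\dots,N\}$. Prepare one copy of $\rho$ and set $x_1=0$.
\item For $t=1,\dots,t_*-1$, draw $(i,j)$ uniformly and weakly measure $Q_{ij}=\Psi(B_i\circ B_j)$, with result $y_t$. Put $\xi_t=b^2y_t\nabla\phi_{ij}(x_t)$. Let $x_{t+1}$ be the Euclidean projection of $x_t-\alpha\xi_t$ onto $\cX$.
\item Draw $j\le M$ uniformly and measure $\{(I\pm A_j)/2\}$, with result $z=\pm1$. Output $x_{t_*}$ and $a=\sqrt M\,z\,e_j$.
\end{enumerate}
The run assigns the value $a^{\mathsf T}C_wc$ to the word $w$. The surrogate averages this value over independent runs. No quantum operation depends on an earlier outcome or on the parameters to be trained.

\section{Classical Surrogates from the Dynamical Lie Algebra}

\subsection{Small simple ideals}

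\begin{tcolorbox}
\begin{theorem}\label{thm:small}
Suppose that $O$ lies in the DLA, and let a bound $D\ge\max_\lambda\dim V_\lambda$ be given, for example $D=1+n\,d_{\max}$. For every state $\rho$ and all $\eps,\beta\in(0,1)$, repeated runs of Protocol~1 produce a uniform $\eps$-surrogate with probability at least $1-\beta$. The total quantum and classical cost is
\[\poly\big(D,k,T,1/\eps,\log(1/\beta)\big).\]
\end{theorem}
\end{tcolorbox}

The proof is in Appendix~\ref{app:small}, and we sketch it here. In each sector, the covariance of the reference observables is almost invariant under the letters. It follows that some $x^\star\in\cX$ has residuals that are small in \emph{operator norm}. The state of our copy drifts as we measure it, but $x^\star$ is good for every state of the sector. Online gradient descent competes with $x^\star$, so at a random time the current model is good for the current state.

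It remains to compare the current state with the initial one. The number $N$ of measurements needed for learning does not depend on the walk length $s$. Each measurement disturbs $w\cdot O$ by an amount of order $s^{-1/2}$. We may therefore choose $s$ last and make the total disturbance small. This is why no spectral gap is required.

If $O$ does not lie in the DLA, one may add it to the generators and apply the theorem to the enlarged algebra. Since $|\partial^2\ell/\partial\theta_t^2|\le4$, finite differences of the surrogate also give every partial derivative to accuracy $\cO(\sqrt\eps)$.

\subsection{Approximate designs}

When the circuit mixes, the bound on the ideals can be dropped. Large ideals contribute little to the loss, and a ridge filter suppresses them without identifying them.

\begin{tcolorbox}
\begin{theorem}\label{thm:design}
Suppose that $O$ or $\rho$ lies in the DLA. Let $\cP$ be an efficiently samplable distribution on circuits of size $T$ that is a $\delta$-approximate $2$-design on $G$, with $\delta\le1/2$. At cost $\poly(k,T,1/\eps,\log(1/\beta))$, one can produce a surrogate that satisfies, with probability at least $1-\beta$,
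\[\Big(\EE_{U\sim\cP}\big[(\tilde\ell(U)-\ell(U))^2\big]\Big)^{1/2}\le\eps+2\sqrt\delta .\]
No assumption is made on the number or the dimensions of the ideals.
\end{theorem}
\end{tcolorbox}

The proof is in Appendix~\ref{app:design}. Consider any polynomial-size network with negligible $\delta$ that~\eqref{eq:variance} shows to be BP-free. Theorem~\ref{thm:design} gives, in polynomial time, a surrogate whose mean squared error is any desired inverse-polynomial fraction of the variance. By Markov's inequality, the network is in average-case $\QE$.

\section{Application to Quantum Recurrent Embedding Neural Networks}\label{sec:qrenn}

A QRENN~\cite{QRENN} acts on an $m$-qubit processor and an $n$-qubit data register, which starts in a probe state $\rho_n$. It alternates trainable blocks $W(\bm\theta_t)\ox I$ with controlled evolutions $e^{i\varphi_t\proj{1^m}\ox H_t(\bm x)}$, and it measures $O_m\ox I$. We assume that depths, norms and parameter ranges are polynomially bounded. As in~\cite{QRENN}, the evolutions are assumed to be efficiently implementable. Let $d_{\rm data}$ be the largest dimension of an irreducible block of the algebra generated by the $H_t(\bm x)$.

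\begin{corollary}\label{cor:qrenn}
If $m=\cO(\log n)$ and $d_{\rm data}\le\poly(n)$, then QRENN is in the uniform version of $\QE$, for every efficiently preparable probe. The same holds for its average loss over any polynomial-size training set.
\end{corollary}
\begin{proof}
Add $O_m\ox I$ to the generators. Tensoring the processor with an irreducible block of the data algebra gives an invariant subspace of dimension at most $2^md_{\rm data}$. These subspaces decompose the whole space, so Theorem~\ref{thm:small} applies with $D=4^md_{\rm data}^2$. For a training set, build one surrogate per example.
\end{proof}

Commuting data, the setting of~\cite{QRENN}, have $d_{\rm data}=1$. In that special case one could also sample the sector by ordinary phase estimation. The corollary extends to noncommuting data, such as any two involutory Hamiltonians ($d_{\rm data}\le2$), or any family that is permutation invariant in an unknown basis ($d_{\rm data}\le n+1$).

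The next statement marks the limits of this result. Recall that the trainability condition of~\cite{QRENN} asks for a large overlap $R^2=\sum_{\bm\lambda\ne\bm0}\tr(\Pi_{\bm\lambda}\rho_n)^2$, where the $\Pi_{\bm\lambda}$ project onto the joint eigenspaces of the data.

\begin{proposition}\label{prop:limits}
The following hold for QRENN with $m=1$.
\begin{enumerate}
\item[(a)] With commuting data and $R^2\ge1/2$, the model is not in CSIM unless $\mathrm{BQP}=\mathrm{BPP}$. This is true even on average over Haar-random blocks.
\item[(b)] There are instances with commuting data and $R^2\ge1/4$ whose evolved observables span at least $2^n$ dimensions. Suppose an algorithm sees the probe only through expectation values of observables of norm at most one, each with adversarial error $\vartheta$. On these instances it needs $\Omega(\vartheta^22^n)$ values to produce a uniform $\frac15$-surrogate with probability $2/3$.
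\item[(c)] With unrestricted black-box data, a uniform $\frac12$-surrogate can require $2^n\ge\frac12\sqrt{d_{\max}}$ bits. With unrestricted efficiently simulable data, the model is not in the uniform version of $\QE$ unless $\mathrm{BQP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{proposition}

The proofs, in Appendix~\ref{app:limits}, adapt standard arguments~\cite{Cerezo,Kearns,Jerbi}. By (a), the quantum phase is necessary. By (b), it cannot be replaced by estimating a list of expectation values of the input, as is done in $\fg$-sim~\cite{Goh}. By (c), the dependence on $d_{\max}$ in Theorem~\ref{thm:small} is optimal up to a polynomial.

\section{Concluding Remarks and Discussion}

When the observable lies in the DLA, the cost of a surrogate is controlled by the largest simple ideal. The total dimension of the algebra and the difficulty of finding a basis play no role. For circuits that form $2$-designs, the hypotheses of the variance formula already imply a surrogate. QRENN with commuting data lies in $\QE$ and, unless $\mathrm{BQP}=\mathrm{BPP}$, outside CSIM. It can therefore have a quantum advantage in reading its data, while the search over parameters can be run classically.

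These results concern polynomial against superpolynomial cost. Our exponents are large, and the acquisition circuits are deeper than the network they replace. Each new test input needs its own acquisition phase. A surrogate also does not guarantee that the optimization is easy.

Two questions remain. The first is whether acquisition can be done at a depth comparable to $T$. The second concerns states and observables outside the DLA. Counterexamples exist in that generality~\cite{Cerezo}, and it would be useful to know which representations beyond the adjoint admit a black-box surrogate.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Notation and Background}

We write $\|\cdot\|$ for operator norms and for the Euclidean norm on $\RR^M$. The Hilbert--Schmidt and trace norms are $\|\cdot\|_2$ and $\|\cdot\|_1$. We treat classical arithmetic as exact, since every estimate below tolerates exponentially small rounding. Two classical results are used.
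\begin{itemize}
\item \textit{John's theorem}~\cite{John}. A real normed space of dimension $d$ has a Euclidean norm with $\|X\|\le|X|\le\sqrt d\,\|X\|$ that is preserved by every linear isometry. It comes from the unique ellipsoid of maximal volume in the unit ball.
\item \textit{The Powers--St{\o}rmer inequality}~\cite{PS}. For $A,B\succeq0$, we have $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$.
\end{itemize}

\paragraph{Reduction to one sector.}
Let $\Pi_\lambda$ project onto $\cH_\lambda$, and put $p_\lambda=\tr(\Pi_\lambda\rho)$ and $\rho_\lambda=\Pi_\lambda\rho\Pi_\lambda/p_\lambda$. In both of our protocols, every Kraus operator before the final measurement commutes with the $\Pi_\lambda$. At least one of $\rho$ and $O$ commutes with them too. The law of a run is therefore the mixture, with weights $p_\lambda$, of its laws on the inputs $\rho_\lambda$. The loss is the same mixture. So it suffices to bound the bias of a run in a fixed sector, uniformly in $\lambda$.

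\begin{lemma}\label{lem:weak}
The weak measurement of $Q$ with strength $\gamma$ has the following properties.
\begin{enumerate}
\item[(i)] The mean of $y$ is the expectation of $\sin(2\gamma Q)/(2\gamma)$, and this operator is within $\gamma^2$ of $Q$.
\item[(ii)] For every $X$, we have $\|E_+XE_++E_-XE_--X\|\le\|[Q,X]\|$.
\item[(iii)] Let $A,B$ be conjugates of $I$, $O$ or generators by known circuits, and let $g$ be a samplable random circuit. The measurement of $Q=\EE\,g\cdot(A\circ B)$ can be implemented to diamond distance $\eps'$ at cost polynomial in the circuit sizes and $1/\eps'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $E_\pm^2=(I\pm\sin2\gamma Q)/2$ and $|\sin x-x|\le|x|^3/6$. For (ii), note that $E_+XE_++E_-XE_-$ is the average of $e^{i\gamma Q}\cdot X$ and $e^{-i\gamma Q}\cdot X$.

For (iii), the measurement amounts to applying $e^{-i\gamma\sigma_y\ox Q}$ with the ancilla in $|0\rangle$ and then measuring $\sigma_x$. We use a randomized product formula, as in~\cite{Campbell}. In each of $r$ rounds, draw $g$, put $P=\sigma_z\ox(g\cdot A)$ and $P'=\sigma_x\ox(g\cdot B)$, and apply
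\[e^{itP}e^{itP'}e^{-itP}e^{-itP'}=I-2it^2\,\sigma_y\ox\big(g\cdot(A\circ B)\big)+\cO(t^3),\qquad 2t^2=\gamma/r.\]
Averaged over $g$, a round is within $\cO(r^{-3/2})$ in diamond norm of conjugation by $e^{-i(\gamma/r)\sigma_y\ox Q}$. The total error is $\cO(r^{-1/2})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

Fix a sector and restrict all operators to it. Let $V=V_\lambda$, and let $W$ be the real span of $\{A\circ B:A,B\in V\}$. Both spaces are invariant under the letters. We have $O\in V$, $\dim V\le D$ and $\dim W\le D^2$. Give each space the Euclidean norm $|\cdot|$ that John's theorem associates with the operator norm. The letters then act orthogonally. Throughout, assume
\[M\ge\max(D,16\kappa),\qquad s\ge2\kappa M,\qquad\text{and put}\qquad\zeta=D\sqrt{2\kappa/s}.\]

\subsection{Averaging without a spectral gap}

\begin{lemma}\label{lem:invariant}
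Let $\pi$ be an orthogonal representation of the group generated by $S$, and let $\bar\pi=\EE_{g\sim\mu}\pi(g)$. For $u\in S$, both $(\pi(u)-I)\bar\pi$ and $\bar\pi(\pi(u)-I)$ have norm at most $\sqrt{2\kappa/s}$. In particular, for $X\in W$,
\begin{equation}\label{eq:invariant}
\|u\cdot\Psi(X)-\Psi(X)\|\le\zeta\|X\|,\qquad\|\Psi(u\cdot X)-\Psi(X)\|\le\zeta\|X\|.
\end{equation}
\end{lemma}
\begin{proof}
We have $\bar\pi=P^s$, where $P=\frac12I+\frac1{2\kappa}\sum_u\pi(u)$ is symmetric and $0\preceq P\preceq I$. For a unit vector $v$,
\[\frac1{4\kappa}\sum_u|(\pi(u)-I)P^sv|^2=\langle v,P^{2s}(I-P)v\rangle\le\max_{0\le p\le1}p^{2s}(1-p)\le\frac1{2s}.\]
This is the first bound. The second is its transpose for the letter $u^{-1}$. On $W$, converting from $|\cdot|$ to the operator norm costs a factor of at most $D$.
\end{proof}

The next lemma shows that averaging loses at most a factor $D$, however long the walk is.

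\begin{lemma}\label{lem:dominate}
For every linear functional $\psi$ on $V$ and every $X\in V$,
\[\psi(X)^2\le D\,\EE_{g\sim\mu}\,\psi(g\cdot X)^2.\]
In particular, $\tr(\omega X)^2\le D\tr(\omega\Psi(X^2))$ for every state $\omega$.
\end{lemma}
\begin{proof}
Let $g',g''$ be independent products of $s/2$ lazy steps, so that $g'^{-1}g''\sim\mu$. Put $\Lambda=\EE\proj{g'\cdot X}$. Every possible value of $g'\cdot X$ lies in the range of $\Lambda$. Apply Cauchy--Schwarz to this vector and the functional $Y\mapsto\psi(g'^{-1}\cdot Y)$. With $\Lambda^+$ the pseudoinverse, this gives
\[|\psi(X)|\le\langle g'\cdot X,\Lambda^+(g'\cdot X)\rangle^{1/2}\,\big(\EE_{g''}\psi(g'^{-1}g''\cdot X)^2\big)^{1/2}.\]
Average over $g'$ and use Cauchy--Schwarz again. The first factor has mean square $\operatorname{rank}\Lambda\le D$. The last claim follows from $\tr(\omega Y)^2\le\tr(\omega Y^2)$.
\end{proof}

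\subsection{Existence of a good model}

\begin{lemma}\label{lem:exists}
There is a point $x^\star\in\cX$, depending only on the sector and the reference observables, such that
\[\EE\|\cR(x^\star)\|\le4\kappa D^3/\sqrt M.\]
\end{lemma}
\begin{proof}
Let $\hat\Sigma=\cA\cA^*=\frac1M\sum_j\proj{A_j}$ and $\Sigma=\EE\hat\Sigma$, both acting on $V$. The summands are independent and have Hilbert--Schmidt norm $|O|^2\le D$. Hence $\EE\|\hat\Sigma-\Sigma\|_2\le D/\sqrt M$. Lemma~\ref{lem:invariant}, applied to the action on $\operatorname{End}(V)$, gives $\|\Ad_u\Sigma\Ad_u^*-\Sigma\|_2\le D/\sqrt M$. Since $\|\cdot\|_1\le\sqrt D\|\cdot\|_2$ on $\operatorname{End}(V)$,
\begin{equation}\label{eq:covariance}
\EE\|\hat\Sigma-\Sigma\|_1\le D^{3/2}/\sqrt M,\qquad\EE\|\Ad_u\hat\Sigma\Ad_u^*-\hat\Sigma\|_1\le3D^{3/2}/\sqrt M.
\end{equation}

Take the polar decomposition $\cA=\hat\Sigma^{1/2}J$, where $\|J\|\le1$ and $\cA J^*=\hat\Sigma^{1/2}$. Set $C_u=J^*\Ad_uJ$, which is a contraction. Then
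\[\Ad_u\cA-\cA C_u=\big((\Ad_u\hat\Sigma\Ad_u^*)^{1/2}-\hat\Sigma^{1/2}\big)\Ad_uJ.\]
By Powers--St{\o}rmer, $\sum_j|R_{u,j}|^2\le\|\Ad_u\hat\Sigma\Ad_u^*-\hat\Sigma\|_1$.

Lemma~\ref{lem:dominate} with $X=O$ says that $\proj O\preceq D\Sigma$. So $O=\Sigma^{1/2}Y$ for some $Y$ with $|Y|^2\le D$. Set $c=J^*Y$. Then $R_0=(\Sigma^{1/2}-\hat\Sigma^{1/2})Y$, and so $|R_0|^2\le D\|\Sigma-\hat\Sigma\|_1$. Finally, $\|\cR(x^\star)\|\le|R_0|^2+\sum_{u,j}|R_{u,j}|^2$, and~\eqref{eq:covariance} completes the proof.
\end{proof}

\subsection{Learning while the state drifts}

For a state $\omega$, put $q_\omega(X)=\tr(\omega\Psi(X^2))$, a positive semidefinite quadratic form on $V$. Define
\[f_\omega(x)=\tr\big(\omega\Psi(\cR(x))\big)=q_\omega(R_0)+\sum_{u,j}q_\omega(R_{u,j})=\sum_{i,j}\phi_{ij}(x)\tr(\omega Q_{ij}).\]
The residuals are affine in $x$, so $f_\omega$ is convex. Let $\omega_t$ be the state just before measurement $t$, conditioned on all earlier choices and outcomes.

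\begin{lemma}\label{lem:regret}
We have $\EE f_{\omega_{t_*}}(x_{t_*})\le\Delta:=4\kappa D^3M^{-1/2}+3b^3N^{-1/3}$.
\end{lemma}
\begin{proof}
Since $t_*$ is independent of everything else, we may let step~2 run for $N$ rounds and average over $t$. Give $\cX$ the entrywise Euclidean norm $\|\cdot\|_2$. Its points satisfy $\|x\|_2^2\le D+\kappa M\le b$.

Let $\Xi(x)$ be the matrix whose rows list the coefficients of the residuals~\eqref{eq:residuals} in terms of $B_1,\dots,B_b$. Then $\phi=\Xi^{\mathsf T}\Xi$. The map $\Xi$ is affine, its linear part is $M^{-1/2}$ times an isometry, and $\|\Xi(x)\|_2^2\le2+2\kappa$ on $\cX$. Therefore $\|\nabla\phi_{ij}\|_2\le2\sqrt{(2+2\kappa)/M}\le1$.

It follows that $\|\xi_t\|_2\le b^2/(2\gamma)$. By Lemma~\ref{lem:weak}(i), the mean of $\xi_t$ given the past is within $b^2\gamma^2$ of $\nabla f_{\omega_t}(x_t)$. Projection onto $\cX$ does not increase distances, so
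\[\|x_{t+1}-x^\star\|_2^2\le\|x_t-x^\star\|_2^2-2\alpha\langle\xi_t,x_t-x^\star\rangle+\alpha^2\|\xi_t\|_2^2.\]
Summing over $t$ gives $\sum_t\langle\xi_t,x_t-x^\star\rangle\le b^{5/2}\sqrt N/(2\gamma)$. The point $x^\star$ is fixed before the first measurement, so we may take conditional means term by term. By convexity,
\[\frac1N\sum_t\EE\big[f_{\omega_t}(x_t)-f_{\omega_t}(x^\star)\big]\le\frac{b^{5/2}}{2\gamma\sqrt N}+2b^{5/2}\gamma^2\le3b^3N^{-1/3}.\]
For every state $\omega$ we have $f_\omega(x^\star)\le\|\cR(x^\star)\|$. Now apply Lemma~\ref{lem:exists}.
\end{proof}

\subsection{The bias of one run}

\begin{lemma}\label{lem:bias}
For every word $w$ of length at most $L$,
\begin{equation}\label{eq:bias}
\big|\EE[a^{\mathsf T}C_wc]-\tr(\rho_\lambda\,w\cdot O)\big|\le(L+1)D\sqrt{\Delta+4L\zeta}+4NL\zeta.
\end{equation}
\end{lemma}
\begin{proof}
Write $\omega=\omega_{t_*}$, $x=x_{t_*}$ and $w=u_1\cdots u_l$. Given the history before step~3, the mean of $a^{\mathsf T}C_wc$ is $\tr(\omega\,\cA C_wc)$.

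\textit{Prediction in the final state.} Telescoping gives
\[w\cdot O-\cA C_wc=w\cdot R_0+\sum_{i=1}^l(u_1\cdots u_{i-1})\cdot Y_i,\qquad Y_i=(\Ad_{u_i}\cA-\cA C_{u_i})\,C_{u_{i+1}}\cdots C_{u_l}c.\]
Each $Y_i$ equals $\sum_jv_jR_{u_i,j}$ for a vector with $\|v\|^2\le D$. So each of the $l+1$ terms has the form $w'\cdot Y$, where $w'$ has length at most $L$ and
\[\|Y\|^2\le4D,\qquad q_\omega(Y)\le Df_\omega(x).\]
Remove the letters of $w'$ one at a time using the second inequality in~\eqref{eq:invariant}. This gives $q_\omega(w'\cdot Y)\le q_\omega(Y)+4DL\zeta$. Lemma~\ref{lem:dominate} then yields
\[\tr(\omega\,w'\cdot Y)^2\le D^2\big(f_\omega(x)+4L\zeta\big).\]
Sum the square roots, and apply Jensen's inequality and Lemma~\ref{lem:regret}. We obtain
\[\EE\big|\tr\big(\omega(w\cdot O-\cA C_wc)\big)\big|\le(L+1)D\sqrt{\Delta+4L\zeta}.\]

\textit{Disturbance.} Let $Q=Q_{ij}$. By~\eqref{eq:invariant}, $\|[Q,u]\|\le\zeta$ for every letter $u$. For $u=e^{ihO}$ we have $\|u-I\|\le h\le1/2$ and $ihO=\sum_{p\ge1}(-1)^{p+1}(u-I)^p/p$. Hence
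\[h\|[Q,O]\|\le\zeta\sum_{p\ge1}h^{p-1}\le2\zeta,\qquad\|[Q,w\cdot O]\|\le2L\zeta+2\zeta/h\le4L\zeta.\]
The measured observables and $t_*$ are chosen independently of the outcomes. Given those choices, the mean of $\omega$ is the image of $\rho_\lambda$ under fewer than $N$ channels. Their adjoints are contractions, and by Lemma~\ref{lem:weak}(ii) each moves $w\cdot O$ by at most $4L\zeta$. Thus $|\EE\tr(\omega\,w\cdot O)-\tr(\rho_\lambda\,w\cdot O)|\le4NL\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
The quantity $\Delta$ does not depend on $s$. Choose $M$, then $N$, then $s$, each polynomial in $D,k,T,1/\eps$, so that the right side of~\eqref{eq:bias} is at most $\eps/4$. Averaging over sectors gives the same bound for $\rho$.

Every run satisfies $|a^{\mathsf T}C_wc|\le\sqrt{MD}$. By Lemma~\ref{lem:weak}(iii), a run can be implemented at polynomial cost to total variation distance $\eps/(16\sqrt{MD})$. This adds at most $\eps/8$ to the bias.

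There are at most $(\kappa+1)^L$ words. By Hoeffding's inequality and a union bound, the average of
\[\cO\big(MD\eps^{-2}(L\log(\kappa+1)+\log(1/\beta))\big)\]
runs is within $\eps/2$ of its mean for all words, with probability at least $1-\beta$. Rounding adds $\eps/8$ by~\eqref{eq:round}. The total error is at most $\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:design}}\label{app:design}

In this appendix the alphabet consists of $I$ and the $e^{\pm ihH_\nu}$, and every word is padded to length exactly $L$. Put $H_0=I$. We first define a filtered loss and show that it is close to $\ell$ on average. We then learn the filtered loss uniformly.

\subsection{The filtered loss}

Fix a sector, with normalized trace $\tau$. We now use the inner product $\langle X,Y\rangle=\tau(XY)$, whose norm satisfies $|X|\le\|X\|$. Decompose
\[V=V_\lambda=V_0\oplus V_1\oplus\cdots\oplus V_p,\]
where $V_0=\RR I$ and $V_1,\dots,V_p$ come from the simple ideals acting on the sector. These are pairwise inequivalent irreducible representations of $G$. Let $d_j=\dim V_j$, and let $P_j$ be the orthogonal projection onto $V_j$. Conjugation by $G$ on the sector is the action of the full product of the $p$ adjoint groups. In particular, a Haar element has $p$ independent Haar components.

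Let $O_\lambda=\Pi_\lambda O\Pi_\lambda$, $\bar O=\sum_jP_jO_\lambda$ and $\psi(X)=\tr(\rho_\lambda X)$. Since $O_\lambda\in V$ or $\rho_\lambda\in V$,
\begin{equation}\label{eq:split}
\tr(\rho_\lambda\,g\cdot O_\lambda)=\psi(g\cdot\bar O)=\sum_{j=0}^p\ell_j(g),\qquad\ell_j(g):=\psi(g\cdot P_jO_\lambda).
\end{equation}
Here $\ell_0=\tau(O_\lambda)$ is constant. For $j\ge1$, the function $\ell_j$ has Haar mean zero and depends only on the $j$th component of $g$. By Schur's lemma,
\[\Sigma:=\frac1{k+1}\sum_{\nu=0}^k\EE_{g\sim G}\proj{g\cdot H_\nu}=\sum_js_jP_j,\qquad s_j=\frac{\sum_\nu|P_jH_\nu|^2}{(k+1)d_j}.\]

\begin{lemma}\label{lem:ideals}
Let $m_j=\max_g|\ell_j(g)|$. Then
\[\sum_jm_j^2\le5,\qquad\EE_{g\sim G}\,\ell_j^2\le m_j^2\,d_j^{-1/2},\qquad s_j\ge\frac1{16(k+1)T^2d_j^2}.\]
\end{lemma}
\begin{proof}
The sum~\eqref{eq:split} takes values in $[-1,1]$, and the components of $g$ vary independently. So the oscillations of $\ell_1,\dots,\ell_p$ add up to at most $2$. These functions have mean zero, which gives $\sum_{j\ge1}m_j\le2$. Together with $m_0\le1$, this proves the first claim. The other two claims are immediate for $j=0$, so let $j\ge1$.

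Write $\ell_j(g)=\langle Y,g\cdot X\rangle$ with $X,Y\in V_j$. By irreducibility, $\EE\ell_j^2=|X|^2|Y|^2/d_j$. Conjugate $X$ and $Y$ separately into one Cartan subalgebra, of dimension $r_j$. The Weyl group acts irreducibly on it, so the mean of $\langle Y,g\cdot X\rangle^2$ over the Weyl group is $|X|^2|Y|^2/r_j$. This mean is at most $m_j^2$. Hence $\EE\ell_j^2\le m_j^2r_j/d_j$. By the classification of simple Lie algebras, $r_j^2\le d_j$.

For the last claim, take $0\ne X\in V_j$. Its Haar average vanishes, so~\eqref{eq:design}, applied to $X\ox I$, gives $\|\EE_\cP\,U^\dagger\cdot X\|\le\|X\|/2$. Only the component $P_jH_\nu$ of a generator acts on $V_j$, so
\[\|U^\dagger\cdot X-X\|\le2T\max_\nu\|P_jH_\nu\|\,\|X\|.\]
Therefore $\|P_jH_\nu\|\ge1/(4T)$ for some $\nu$. For an orthonormal basis $\{X_i\}$ of $V_j$, the operator $\sum_iX_i^2$ commutes with $G$ and so equals $d_jI$. Thus $\|X\|^2\le d_j|X|^2$ on $V_j$, and $|P_jH_\nu|^2\ge1/(16T^2d_j)$.
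\end{proof}

For $0<\eta\le1$, let $F=\Sigma(\Sigma+\eta)^{-1}$. This map commutes with $\Ad_g$. Restoring the sector index, define the \textit{filtered loss}
\[\ell^\eta(g)=\sum_\lambda p_\lambda\,\psi_\lambda\big(g\cdot F_\lambda^{L+1}\bar O_\lambda\big).\]

\begin{lemma}\label{lem:filter}
Put $\chi=16(k+1)T^2(L+1)\eta$. There is an observable $O'$ with $\|O'\|\le2$ such that
\[\ell^\eta(g)=\tr\big(\rho\,g\cdot(O-O')\big),\qquad\EE_{U\sim\cP}\tr(\rho\,U^\dagger\cdot O')^2\le5\chi^{1/4}+4\delta.\]
\end{lemma}
\begin{proof}
In one sector, the filter removes $\sum_jt_j\ell_j$ from~\eqref{eq:split}, where $t_j=1-(s_j/(s_j+\eta))^{L+1}$. By Lemma~\ref{lem:ideals}, $0\le t_j\le\min(1,\chi d_j^2)$. The $\ell_j$ are orthogonal under Haar measure, so
\begin{equation}\label{eq:remainder}
\EE_{g\sim G}\Big(\sum_jt_j\ell_j\Big)^2\le\sum_jt_j^{1/4}m_j^2d_j^{-1/2}\le5\chi^{1/4}.
\end{equation}
Let $g'$ have independent components, the $j$th being the identity with probability $t_j$ and Haar distributed otherwise. Put
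\[O'_\lambda=\EE\,g'\cdot O_\lambda-(1-t_0)\tau(O_\lambda)I.\]
Then $\|O'_\lambda\|\le2$. Evaluating~\eqref{eq:split} at $gg'$ shows that $\tr(\rho_\lambda\,g\cdot O'_\lambda)=\sum_jt_j\ell_j(g)$. Set $O'=\bigoplus_\lambda O'_\lambda$. By convexity and~\eqref{eq:remainder}, the Haar mean of $\tr(\rho\,g\cdot O')^2$ is at most $5\chi^{1/4}$. Applying~\eqref{eq:design} to $O'\ox O'$ transfers this bound to $\cP$ at a cost of $4\delta$.
\end{proof}

\subsection{Learning the filtered loss}

Let $\mathcal E$ and $\mathcal T$ be the two averaging maps in~\eqref{eq:design}. Haar invariance gives $\mathcal E^r-\mathcal T=(\mathcal E-\mathcal T)^r$. A product of $r$ independent circuits from $\cP$ therefore satisfies~\eqref{eq:design} with error $2^{-r}$. Call the application of a fresh such product a \textit{twirl}. Up to error $2^{-r}$ in trace norm, a twirl sends every state of a sector to the maximally mixed state of that sector.

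Draw reference observables $A_j=g_j\cdot H_{\nu_j}$ for $j\le M$. Here each $g_j^\dagger$ is an independent product as above, and $\nu_j$ is uniform in $\{0,\dots,k\}$. Define $\cA$ as before, so that $\|\cA\|\le1$. In a fixed sector, put
\[\Gamma_u=\cA^*\Ad_u\cA,\qquad\Theta=(\Gamma_I+\eta)^{-1},\qquad C_u=\Theta\Gamma_u.\]
The entries of $\Gamma_u$ are $\tau(A_i\circ(u\cdot A_j))/M$.

\paragraph{Protocol 2 (one run).} Draw the reference observables and prepare one copy of $\rho$.
\begin{enumerate}
\item Weakly measure a uniformly chosen $A_j$ with strength $\gamma$, with result $y$. Set $a=\sqrt M\,y\,e_j$.
\item Estimate every $\tau(A_i\circ(u\cdot A_j))$ to accuracy $\vartheta$. To do so, average weak measurements of strength $\sqrt{\vartheta/2}$, each preceded by a twirl. Form the resulting estimates $\tilde\Theta$ and $\tilde C_u$.
\item Twirl, weakly measure a uniformly chosen $A_{j'}$ with strength $\gamma$, and then measure $\{(I\pm O)/2\}$. With results $y'$ and $z=\pm1$, set $o=\sqrt M\,y'z\,e_{j'}$.
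\end{enumerate}
The run assigns to $w$ the value $a^{\mathsf T}\tilde C_w\tilde\Theta o$, clipped to absolute value at most $M/(\gamma\eta)^2$. If $\tilde\Theta$ does not exist or has norm above $2/\eta$, the value is zero.

\begin{lemma}\label{lem:learn}
The parameters of Protocol~2 can be chosen so that a run costs $\poly(k,T,1/\eps,1/\eta)$ and its mean value is within $\eps/4$ of $\ell^\eta(w)$, for every word $w$.
\end{lemma}
\begin{proof}
Fix a sector, and let $w=u_1\cdots u_L$. We bound three errors.

\textit{Finitely many references.} Let $\hat\Sigma=\cA\cA^*$ and $\hat F=\hat\Sigma(\hat\Sigma+\eta)^{-1}=\cA\Theta\cA^*$. Then
\begin{equation}\label{eq:chain}
\psi\,\cA\,C_w\Theta\,\cA^*\bar O=\psi\,\hat F\Ad_{u_1}\hat F\cdots\Ad_{u_L}\hat F\bar O.
\end{equation}
The functional $\psi$ may have exponentially large norm on $V$. However, $\psi\hat\Sigma=\frac1M\sum_j\psi(A_j)\langle A_j|$ is an average of independent vectors of norm at most one. The same is true of $\hat\Sigma$ in Hilbert--Schmidt norm.

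Identify $\operatorname{End}(V)$ with $V\ox V$. By the design property, $\EE\hat\Sigma-\Sigma$ is then an operator on two copies of the sector with operator norm at most $2^{-r}$. This bounds both $\|\EE\hat\Sigma-\Sigma\|_2$ and $\|\psi(\EE\hat\Sigma-\Sigma)\|$, the latter because $\psi$ is a state. If $2^{-r}\le M^{-1/2}$, it follows that
\[\EE\|\hat\Sigma-\Sigma\|\le2M^{-1/2},\qquad\EE\|\psi(\hat\Sigma-\Sigma)\|\le2M^{-1/2}.\]
We also have $\|\psi\Sigma\|\le1$, and so $\|\psi F\|\le1/\eta$. The resolvent identity gives
\[\|\hat F-F\|\le\frac{\|\hat\Sigma-\Sigma\|}\eta,\qquad\|\psi\hat F-\psi F\|\le\frac{\|\psi(\hat\Sigma-\Sigma)\|}\eta+\frac{\|\hat\Sigma-\Sigma\|}{\eta^2}.\]
In~\eqref{eq:chain}, replace $\hat F$ by $F$ one factor at a time, starting from the left. Both maps are contractions and $|\bar O|\le1$. So the mean distance between~\eqref{eq:chain} and $\psi(w\cdot F^{L+1}\bar O)$ is at most $2(L+2)\eta^{-2}M^{-1/2}$. Choose $M$ to make this at most $\eps/8$.

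\textit{The vectors $a$ and $o$.} Suppose for now that the twirls in steps~2 and~3 are exact. Given the sector and the references, $a$ and $o$ are then independent. In step~3, the mean of $y'z$ given $j'$ is $\tau(O_\lambda\sin2\gamma A_{j'})/(2\gamma)$. By Lemma~\ref{lem:weak}(i), the means of $a^{\mathsf T}$ and $o$ are within $\gamma^2$ of $\psi\cA$ and $\cA^*\bar O$. These two vectors have norm at most one.

Every consecutive product satisfies
\begin{equation}\label{eq:stable}
\|C_{u_i}\cdots C_{u_j}\|=\|\Theta\cA^*\Ad_{u_i}\hat F\cdots\hat F\Ad_{u_j}\cA\|\le1/\eta.
\end{equation}
Hence the mean of $a^{\mathsf T}C_w\Theta o$ is within $3\gamma^2/\eta^2$ of~\eqref{eq:chain}. Choose $\gamma$ to make this at most $\eps/16$. Note that $|a^{\mathsf T}C_w\Theta o|\le M/(2\gamma\eta)^2$, which is inside the clipping range.

\textit{The estimated matrices.} With exact twirls, the outcomes in step~2 are independent. By Hoeffding's inequality, polynomially many of them give all the estimates to accuracy $\vartheta$, except with any desired inverse-polynomial probability. On success, and for $\vartheta\le\eta/2$,
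\[\|\tilde\Gamma_u-\Gamma_u\|\le\vartheta,\qquad\|\tilde\Theta\|\le2/\eta,\qquad\|\tilde\Theta-\Theta\|\le2\vartheta/\eta^2,\qquad\|\tilde C_u-C_u\|\le4\vartheta/\eta^2.\]
Expand $\tilde C_w$ in the differences $\tilde C_u-C_u$, and bound each unperturbed stretch by~\eqref{eq:stable}. This gives
\[\|\tilde C_w-C_w\|\le\eta^{-1}\big((1+4\vartheta/\eta^3)^L-1\big).\]
The vectors $a$, $o$ and the clipped output are polynomially bounded. We may therefore choose $\vartheta$ and the failure probability inverse polynomial, so that estimation changes the mean by at most $\eps/32$. Finally, choose $r$ so that the inexact twirls change it by at most $\eps/32$.

The errors add up to at most $\eps/4$. Averaging over sectors proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Choose $\eta$ inverse polynomial with $5\chi^{1/4}\le(\eps/8)^2$. The outputs of Protocol~2 are polynomially bounded, and there are $(2k+1)^L$ words. By Lemma~\ref{lem:learn}, Hoeffding's inequality and a union bound, an average of polynomially many runs is within $\eps/2$ of $\ell^\eta(w)$ for all $w$, with probability at least $1-\beta$. Since $\|O-O'\|\le3$, rounding adds at most $3\eps/8$. On this event, every circuit satisfies
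\[|\tilde\ell(U)-\ell(U)|\le\tfrac78\eps+|\tr(\rho\,U^\dagger\cdot O')|.\]
By Lemma~\ref{lem:filter}, the last term has root mean square at most $\eps/8+2\sqrt\delta$ under $\cP$.
\end{proof}

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

In all three parts the processor starts in $|0\rangle$ and is measured in $\sigma_z$. We write $X_t,Z_t$ for Pauli operators on the $t$th data qubit.

\paragraph{(a)} Use $H_t=\frac\pi2Z_1$ in each of $T_0\ge1$ slots, with $\varphi_t=1$. Let the probe be the output of a BQP circuit whose first qubit accepts with probability $p$. Then $R^2=p^2+(1-p)^2\ge1/2$. The loss is $p\ell_-+(1-p)\ell_+$, where $\ell_\pm$ are the losses of two explicit one-qubit circuits.

In each slot, the two Bloch vectors undergo a common Haar rotation and then a relative rotation by $\pi$. This multiplies their mean inner product by $-1/3$. After the final Haar block,
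\[\EE(\ell_+-\ell_-)^2=\tfrac23\big(1-(-\tfrac13)^{T_0}\big)\ge\tfrac12.\]
Since $|\ell_+-\ell_-|\le2$, the event $|\ell_+-\ell_-|\ge1/2$ has probability at least $1/16$. It can be recognized classically. Suppose a classical algorithm estimates the loss to within $1/20$ with probability $0.99$. Conditioned on this event, it gives $p$ to within $1/10$ with probability at least $0.84$. This decides the BQP instance.

\paragraph{(b)} Use $H_t=\frac\pi2(I-Z_t)$ for $t\le n$. For $v\in\{0,1\}^n$, write $Z^v=\prod_tZ_t^{v_t}$. Take the probes
\[\rho^{(e)}=\rho_*+2^{-n-1}Z^e,\qquad\rho_*=\tfrac12\proj{1^n}+2^{-n-1}I,\qquad e\in\{0,1\}^n\setminus\{0\}.\]
Each has $R^2\ge1/4$. Let the first and last blocks be Hadamard gates, let the other blocks be trivial, and set $\bm\varphi=v$. The evolved observable is $\sigma_z\ox Z^v$, and these $2^n$ operators are linearly independent. For $v\ne0$, the loss is $\frac12(-1)^{|v|}+\frac12\mathbf 1[v=e]$. So a uniform $\frac15$-surrogate determines $e$.

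For $\|B\|\le1$, Parseval's identity gives $\sum_e(2^{-n}\tr(BZ^e))^2\le1$. Hence $\tr(B\rho_*)$ is a valid answer for all but at most $1/(4\vartheta^2)$ values of $e$. Give this answer whenever it is valid, and fix the algorithm's randomness. After $q$ queries, all but $q/(4\vartheta^2)$ values of $e$ produce the same transcript. The resulting surrogate is correct for at most one of them. Success probability $2/3$ therefore requires $q=\Omega(\vartheta^22^n)$.

\paragraph{(c)} For $f:\{0,1\}^n\to\{0,1\}$, use the data $X_1,\dots,X_n$ and $H_f=\sum_xf(x)\proj x$, with probe $|0^n\rangle$. Flip the processor to $|1\rangle$ and choose $\varphi_t=\pi x_t/2$ in the first $n$ slots. This prepares $|x\rangle$ up to a phase. Rotate the processor to $|+\rangle$, apply the controlled $e^{i\pi H_f}$, and finish with a Hadamard gate. The loss is $(-1)^{f(x)}$.

A uniform $\frac12$-surrogate thus determines $f$, and so needs $2^n$ bits for some $f$. Here the observable lies in the DLA and $d_{\max}\le4^{n+1}$. If $f$ is the indicator of a BQP language, the evolutions under $H_f$ can be implemented efficiently to exponentially small error. Polynomial-size surrogates would then serve as advice that places the language in $\mathrm{P/poly}$. \qed

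\end{document}
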